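# Optimal Shapes in Rough Random Media Are Analytic, with Application to Risk-Averse Shape Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogates for shape optimization under uncertainty use a few smooth design modes and rely on derivatives with respect to the shape. When the uncertain coefficient is a rough field fixed in physical space, neither practice has a pathwise justification. We prove that averaging supplies one. For a diffusion equation driven by a Matérn field of any smoothness $\nu>0$, the risk is an analytic function of the shape. Moreover, every $C^{1,\alpha}$ boundary piece that is stationary under a volume or perimeter penalty is real analytic, although the coefficient may be nowhere differentiable. The results cover the mean, the entropic risk for bounded log-coefficients, and the conditional value-at-risk of one-signed linear outputs for lognormal coefficients. For the energy with a perimeter penalty in dimensions two to seven, optimal shapes exist and have analytic free boundaries, with no a priori regularity assumption. No finite sample reproduces this effect: for lognormal coefficients with $\nu<2$, the corresponding sample average minimizers almost surely have free boundaries that are nowhere $C^{2+\gamma}$, for any $\gamma>\nu$.

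## 1 Introduction

Many design problems ask for a shape in a medium that is known only statistically. A basic model is

$$
-\operatorname{div}(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad a=e^{\varphi(m)},\tag{1}
$$

where $m$ is a Gaussian field. Given a quantity of interest $Q$ and a risk measure $\rho$, one solves

$$
\min_\Omega\ \mathcal J(\Omega)=\rho\big(Q(\Omega,m)\big)+\lambda_0|\Omega|+\lambda_1\operatorname{Per}(\Omega).\tag{2}
$$

Gong, Luo, O'Leary-Roseberry, Nicholson and Ghattas [1] treat problems of this kind with Shape-DINO, a neural operator trained on states and their derivatives over a reference domain. They describe shapes by finitely many smooth modes. They also attach the random field to the reference domain, so that it moves with the design, and they leave fields prescribed in physical space as an extension.

That extension matters. With a moving field, the risk depends on how the interior is deformed. With a field fixed in space, it depends on the shape alone. We ask whether shape derivatives and low-dimensional smooth design spaces remain justified in this second model.

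**Analytical challenges.** Three facts suggest a negative answer.

1. *Rough pullbacks.* For the Matérn fields in common use, $m\circ\chi$ is not differentiable in the deformation $\chi$.
2. *Rough optimality conditions.* The shape gradient of each realization is only Hölder continuous, even on an analytic boundary. Elliptic bootstrapping stops there.
3. *Singular laws.* The laws of $m\circ\chi$ for different $\chi$ are in general mutually singular, so derivatives cannot be moved onto a density.

We show that the answer is nevertheless positive.

### 1.1 Contributions

- **(C1)** *Shape analyticity in law.* The pulled-back field has a version that is analytic in the deformation, and the risk is analytic in the shape (Theorem 3.1). No regularity of $\partial\Omega$ and no smallness of the noise are needed.
- **(C2)** *Analyticity of optimal shapes.* Stationary $C^{1,\alpha}$ boundaries are analytic (Theorem 3.2). This is the main result. For the energy with a perimeter penalty we also prove existence and remove the $C^{1,\alpha}$ hypothesis (Theorem 3.3). Spectral design spaces then converge exponentially (Corollary 4.1).
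- **(C3)** *Failure under sampling.* For every sample size, the sample average approximation (SAA) produces boundaries that are nowhere smooth (Theorem 3.4). Thus (C2) is a regularization by noise.

### 1.2 Related Work

**Shape holomorphy.** Analytic dependence of pulled-back solutions on the domain [2, 3] underlies recent expression rates for shape operator surrogates [4]. This theory requires data given in spatial coordinates to be analytic. Multerer [5] identifies rough coefficients as an obstacle and treats small rough perturbations of an analytic coefficient by linearization.

**Shape optimization in random media.** Risk-averse formulations are developed in [6], and a Bernoulli problem with random diffusion is solved numerically in [7]. Minimizers for a single realization of a white-noise volume term are studied in [8]. We know of no earlier result in which averaging makes an optimal boundary smoother than the coefficient allows pathwise.

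**Free boundary regularity.** Kinderlehrer and Nirenberg [9] proved analyticity of free boundaries for equations with analytic data. Hölder coefficients yield $C^{1,\alpha}$ free boundaries [10]. Theorem 3.2 reaches the first conclusion with coefficients of the second kind. Our existence proof adapts De Philippis and Velichkov [11] and uses Tamanini's theorem [12].

**Borrowed techniques.** We use Angenent's parameter trick [13] with the localized translations of Escher, Prüss and Simonett [14]. The link between deformed Matérn fields and stochastic PDEs appears in [15]. Complexifying a kernel in the deformation is familiar for boundary integral operators [16]. Step 3 of Proposition A.3 is a variant of the Segal–Bargmann transform.

### 1.3 Layout of the Paper

Section 2 formulates the problem and Section 3 states the results. Section 4 draws consequences for surrogates, and Section 5 discusses limitations. The proofs are in Appendices A–E.

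## 2 Formulation and Motivation

### 2.1 Notation

Let $d\ge2$, and let $\mathcal D\subset\mathbb R^d$ be an open ball containing the closures of all shapes considered. For a compact $K\subset\mathcal D$, let $\mathcal Z^k$ and $\mathcal Z^{k,\alpha}$ be the spaces of $C^k$ and $C^{k,\alpha}$ vector fields supported in $K$. We write $\|\cdot\|_{k,\alpha}$ for Hölder norms. For small $z\in\mathcal Z^1$, set

$$
\chi_z=\mathrm{id}+z,\qquad F_z=I+Dz,\qquad J_z=\det F_z,\qquad A_z=J_zF_z^{-1}F_z^{-T}.
$$

Inner products are extended bilinearly to complex vectors.

### 2.2 The Random Medium

Let $W$ be white noise on $\mathbb R^d$. The Matérn field of smoothness $\nu>0$ is

$$
m=(1-\Delta)^{-s/2}W,\qquad s=\nu+d/2 .
$$

The correlation length is normalized by rescaling, and the variance is absorbed into $\varphi$. A bi-Laplacian covariance, the type used in [1], has $s=2$. This gives $\nu=1$ for $d=2$ and $\nu=1/2$ for $d=3$.

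The paths of $m$ are locally Hölder of every order below $\nu_*=\min(\nu,1)$. Fix $0<\alpha<\alpha'<\nu_*$. Let $\mathcal M$ be the closure of the smooth functions in $C^\alpha(\overline{\mathcal D})$, with norm $\|\cdot\|$. We write $\mu$ for a deterministic, possibly complex, element of $\mathcal M$.

### 2.3 Partial Differential Equations on Parametric Domains

For a nonempty open set $\Omega$ and real $\mu$, let $u\in H^1_0(\Omega)$ solve (1) with $a=e^{\varphi(\mu)}$, and put

$$
Q(\Omega,\mu)=\int_\Omega (j_1u+j_2u^2)\,dx .
$$

The adjoint $p\in H^1_0(\Omega)$ solves $-\operatorname{div}(a\nabla p)=j_1+2j_2u$. On $C^{1,\alpha}$ parts of $\partial\Omega$ we define $g_\Omega(\mu)=a\nabla u\cdot\nabla p$.

Taking $\Omega$ as reference domain, define $U(z,\mu),P(z,\mu)\in H_0^1(\Omega)$ by

$$
-\operatorname{div}(e^{\varphi(\mu)}A_z\nabla U)=J_z\,f\circ\chi_z,\qquad
-\operatorname{div}(e^{\varphi(\mu)}A_z\nabla P)=J_z\big(j_1\circ\chi_z+2(j_2\circ\chi_z)U\big),
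$$

and let

$$
\hat Q=\int_\Omega J_z\big((j_1\circ\chi_z)U+(j_2\circ\chi_z)U^2\big),\qquad
\hat g=e^{\varphi(\mu)}F_z^{-T}\nabla U\cdot F_z^{-T}\nabla P .
$$

For real arguments, a change of variables gives

$$
Q(\chi_z\Omega,\mu)=\hat Q(z,\mu\circ\chi_z),\qquad g_{\chi_z\Omega}(\mu)\circ\chi_z=\hat g(z,\mu\circ\chi_z).\tag{3}
$$

### 2.4 Shape Optimization under Uncertainty

**Assumption 2.1.** The functions $f,j_1,j_2$ are real analytic on $\mathbb R^d$. The function $\varphi$ is real on $\mathbb R$ and holomorphic, with bounded derivative, on a strip around $\mathbb R$. One of the following holds.

- **(R1)** $\rho(Q)=\mathbb E Q$.
- **(R2)** $\rho(Q)=\beta^{-1}\log\mathbb E e^{\beta Q}$ with $\beta>0$, and $\varphi$ is bounded on the strip, for example $\varphi=\sigma\tanh$.
- **(R3)** $\rho(Q)=\min_t\{t+\mathbb E(Q-t)^+/(1-\beta)\}$ is the conditional value-at-risk (CVaR), with $0<\beta<1$. Moreover $\varphi(t)=\sigma t$ with $\sigma>0$, $j_2=0$, and $f,j_1$ have no zeros in $\overline{\mathcal D}$.

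The associated risk weights are, respectively,

$$
w(q)=1,\qquad w(q)=\frac{e^{\beta q}}{\mathbb E e^{\beta Q(\Omega,m)}},\qquad w(q)=\frac{\mathbf 1_{\{q>q_\beta\}}}{1-\beta},
$$

where $q_\beta$ is the $\beta$-quantile of $Q(\Omega,m)$.

A point $x_0\in\partial\Omega$ is *regular* if, near $x_0$ and after a rigid motion, $\Omega$ is the subgraph of a function with Hölder continuous gradient. The shape is *stationary near* $x_0$ if $\frac{d}{dt}\mathcal J(\chi_{tz}\Omega)|_{t=0}=0$ for all smooth $z$ supported in some neighborhood of $x_0$. Only the perimeter in that neighborhood is counted. We write $n$ for the outer normal and $\kappa$ for the sum of the principal curvatures.

**Proposition 2.2.** *Under Assumption 2.1, the derivative above exists at regular points. If $\Omega$ is stationary near a regular point $x_0$, then, weakly on $\partial\Omega$ near $x_0$,*

$$
\mathbb E\big[w(Q(\Omega,m))\,g_\Omega(m)\big]+\lambda_0+\lambda_1\kappa=0.\tag{4}
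$$

### 2.5 Sample Average Approximation

SAA replaces the law of $m$ by the empirical law of independent copies $m_1,\dots,m_N$. Near a regular point, a local minimizer of the resulting objective satisfies

$$
\sum_{i=1}^N w_i\,g_\Omega(m_i)+\lambda_0+\lambda_1\kappa=0,\qquad \sum_{i=1}^Nw_i=1,\tag{5}
$$

for some real numbers $w_i$. Conditions (4) and (5) are derived in Appendix B.3.

## 3 Regularity of the Risk and of Optimal Shapes

### 3.1 Shape Analyticity in Law

Let $\ell=\lfloor s\rfloor+1$.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\Omega$ be any nonempty open set with closure in $\mathcal D$.*

1. *For small $z\in\mathcal Z^1$ there are fields $m_z$, built from one white noise, such that $m_z$ has the law of $m\circ\chi_z$. For each $1\le q<\infty$, the map $z\mapsto m_z\in L^q(\mathbb P;\mathcal M)$ is analytic, and $z\mapsto U(z,m_z)\in L^q(\mathbb P;H^1_0(\Omega))$ is $C^\infty$.*
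2. *The map $z\mapsto\rho(Q(\chi_z\Omega,m))$ is $C^\infty$ near $0$ in $\mathcal Z^1$ and real analytic near $0$ in $\mathcal Z^\ell$.*

The proof is in Appendices A and B. It rests on an analyticity result for Gaussian averages (Proposition A.3), in which Gaussian isoperimetry takes the place of the missing density.

### 3.2 Analyticity of Optimal Shapes

**Theorem 3.2.** *Let Assumption 2.1 hold, with any $\nu>0$, and let $(\lambda_0,\lambda_1)\ne(0,0)$. If $\Omega$ is stationary near a regular point $x_0$, then $\partial\Omega$ is a real analytic hypersurface near $x_0$.*

The theorem requires neither minimality nor nondegeneracy of the shape Hessian. Its proof, in Appendix C, shows that the left side of (4) depends analytically on the parametrization of the boundary and has an elliptic linearization. Sliding the parametrization along the boundary then turns analyticity in the shape into analyticity in space.

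For the energy, regularity of the boundary need not be assumed.

**Theorem 3.3.** *Let Assumption 2.1 hold with $f>0$, $j_1=-f$ and $j_2=0$, and let $\lambda_0=0<\lambda_1$. Let $D$ be a nonempty convex open set with closure in $\mathcal D$. Then $\mathcal J$ attains its minimum among open subsets of $D$. Every minimizer agrees up to a null set with a minimizer $\Omega$ whose free boundary $\partial\Omega\cap D$ is real analytic outside a relatively closed set of Hausdorff dimension at most $d-8$. That set is empty if $d\le7$.*

Here $Q(\emptyset,m)=0$. The proof is in Appendix D. It also shows that the free boundary is nonempty when, for example, $D$ is a cube and $\lambda_1$ is small.

### 3.3 Roughness of Sample Average Designs

**Theorem 3.4.** *Let $\varphi(t)=\sigma t$ with $\sigma>0$, let $f,j_1,j_2$ be analytic, and let $0<\nu<2$ and $N\ge1$. Almost surely, the following holds simultaneously for all $\Omega$, all weights and all $\gamma>\nu$. Suppose that (5) holds on a relatively open set $\Gamma\subset\partial\Omega$ of regular points.*

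1. *If $\lambda_1=0$ and $\lambda_0\neq0$, then $\Gamma$ is not $C^{1+\gamma}$ near any of its points.*
2. *If $\lambda_1\ne0$, $j_2=0$, and $f,j_1$ have no zeros in $\overline{\mathcal D}$, then $\Gamma$ is not $C^{2+\gamma}$ near any of its points.*

The proof is in Appendix E. In the setting of Theorem 3.3 with $d\le7$, SAA minimizers also exist, and their free boundaries consist of regular points (Appendix D). For a lognormal medium with $\nu<2$, the true free boundary is therefore analytic everywhere, while each sampled one is smooth nowhere.

## 4 Consequences for Surrogate-Based Design

### 4.1 Size of the Design Space

**Corollary 4.1.** *Let $\Omega$ be the star-shaped domain with positive radial function $r\in C^{1,\alpha}(S^{d-1})$. Suppose that the hypotheses of Theorem 3.2 hold at every boundary point. Let $r_L$ be the spherical harmonic expansion of $r$ up to degree $L$, and let $\Omega_L$ be the corresponding domain. Then, for some $c,C>0$ and all large $L$,*

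$$
\|r-r_L\|_{C^1}+|\mathcal J(\Omega_L)-\mathcal J(\Omega)|\le Ce^{-cL}.
$$

*Thus $O(\log^{d-1}(1/\epsilon))$ design variables give accuracy $\epsilon$. If instead a boundary piece falls under Theorem 3.4, the best uniform approximation error of degree $L$ is not $O(L^{-q})$ for any $q>2+\nu$.*

*Proof.* The boundary is analytic and transversal to the rays. Hence $r$ is analytic, and its expansion converges geometrically in $C^1$. By Theorem 3.1, the risk is locally Lipschitz in this norm, and so are the two penalties. The last claim follows from Bernstein's inverse theorem. ∎

### 4.2 The Operator to Be Learned

Theorem 3.1 identifies a differentiable learning target for spatially prescribed fields, namely $(W,z)\mapsto U(z,m_z)$. For each $z$ it has the law of the true pulled-back state, so it gives the exact risk. Its shape derivatives of all orders have finite moments. For $s=2$, the field $m_z$ solves

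$$
J_zm_z-\operatorname{div}(A_z\nabla m_z)=J_z^{1/2}W\quad\text{in }\mathbb R^d .
$$

The reference-domain formulation of [1] thus acquires one additional linear equation, with the white noise as input.

## 5 Conclusions

In a Matérn medium, the regularity of an optimal shape is governed by the law of the coefficient, not by its paths. This supports the use of smooth, low-dimensional design spaces even in very rough media. It also shows that the roughness of fully resolved SAA designs is a sampling artifact.

The results have three main limitations. They concern scalar diffusion with a Dirichlet free boundary. The CVaR result is restricted to the linear outputs in (R3), whereas the mean and the entropic risk allow quadratic tracking objectives. Finally, outside Theorem 3.3 we assume that the boundary point is regular. In particular, we do not prove initial regularity under a pure volume penalty.

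## References

1. X. Gong, D. Luo, T. O'Leary-Roseberry, R. Nicholson, O. Ghattas, Shape derivative-informed neural operators with application to risk-averse shape optimization, arXiv:2603.03211.
2. H. Harbrecht, M. Peters, M. Siebenmorgen, Analysis of the domain mapping method for elliptic diffusion problems on random domains, Numer. Math. 134 (2016).
3. A. Cohen, C. Schwab, J. Zech, Shape holomorphy of the stationary Navier–Stokes equations, SIAM J. Math. Anal. 50 (2018).
4. H. Harbrecht, C. Schwab, Neural shape operator surrogates – expression rate bounds, arXiv:2604.18012.
5. M. D. Multerer, A note on the domain mapping method with rough diffusion coefficients, arXiv:1805.02889.
6. S. Conti, H. Held, M. Pach, M. Rumpf, R. Schultz, Risk averse shape optimization, SIAM J. Control Optim. 49 (2011).
7. R. Brügger, R. Croce, H. Harbrecht, Solving a Bernoulli type free boundary problem with random diffusion, ESAIM Control Optim. Calc. Var. 26 (2020).
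8. X. Cheng, F. Otto, M. Palmieri, Asymptotics of a planar isoperimetric problem with a white-noise volume term, arXiv:2609.08726.
9. D. Kinderlehrer, L. Nirenberg, Regularity in free boundary problems, Ann. Scuola Norm. Sup. Pisa 4 (1977).
10. D. De Silva, Free boundary regularity for a problem with right hand side, Interfaces Free Bound. 13 (2011).
11. G. De Philippis, B. Velichkov, Existence and regularity of minimizers for some spectral functionals with perimeter constraint, Appl. Math. Optim. 69 (2014).
12. I. Tamanini, Regularity results for almost minimal oriented hypersurfaces in $\mathbb R^n$, Quaderni Dip. Mat. Univ. Lecce, 1984.
13. S. Angenent, Nonlinear analytic semiflows, Proc. Roy. Soc. Edinburgh A 115 (1990).
14. J. Escher, J. Prüss, G. Simonett, Analytic solutions for a Stefan problem with Gibbs–Thomson correction, J. Reine Angew. Math. 563 (2003).
15. F. Lindgren, H. Rue, J. Lindström, An explicit link between Gaussian fields and Gaussian Markov random fields, J. R. Stat. Soc. B 73 (2011).
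16. J. Dölz, F. Henríquez, Parametric shape holomorphy of boundary integral operators with applications, SIAM J. Math. Anal. 56 (2024).
17. W. Arendt, N. Nikolski, Vector-valued holomorphic functions revisited, Math. Z. 234 (2000).
18. V. Bogachev, Gaussian Measures, AMS, 1998.
19. J. van Neerven, $\gamma$-Radonifying operators – a survey, arXiv:0911.3788.
20. M. Giaquinta, L. Martinazzi, An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs, Edizioni della Normale, 2012.
21. A. Shapiro, D. Dentcheva, A. Ruszczyński, Lectures on Stochastic Programming, SIAM, 2021.
22. G. Lieberman, Oblique Derivative Problems for Elliptic Equations, World Scientific, 2013.

## A Gaussian Averages under Deformation

We use three standard facts.

- A locally bounded map between complex Banach spaces is holomorphic if its compositions with a separating family of functionals are holomorphic on complex lines [17].
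- Gaussian elements with uniformly bounded first moments have uniformly bounded exponential moments of each order (Fernique's theorem [18]).
- Let $H=H^s(\mathbb R^d)$ with inner product $\langle(1-\Delta)^s\cdot,\cdot\rangle_{L^2}$. Let $\xi$ be a standard cylindrical Gaussian on $H$, and let $\iota:H\to\mathcal M$ be the restriction map, which has dense range. Then $\iota\xi$ has the law of $m$. For bounded real $S$, the element $\iota S\xi$ is well defined and $\mathbb E\|\iota S\xi\|^q\le\|S\|^q\,\mathbb E\|m\|^q$ [19].

### A.1 A Holomorphic Coupling

We have $m=k*W$, where

$$
k(\zeta)=\frac1{\Gamma(s/2)}\int_0^\infty e^{-t}t^{s/2-1}(4\pi t)^{-d/2}e^{-\zeta\cdot\zeta/4t}\,dt .
$$

This function is holomorphic on $\{\operatorname{Re}\zeta\cdot\zeta>0\}$. For small complex $z\in\mathcal Z^1$ define

$$
m_z(X)=\int k_z(X,Y)\,W(dY),\qquad k_z(X,Y)=k\big(\chi_z(X)-\chi_z(Y)\big)J_z(Y)^{1/2}.
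$$

**Lemma A.1.** *For every $1\le q<\infty$, the map $z\mapsto m_z$ is bounded and holomorphic from a fixed ball of complex $\mathcal Z^1$ into $L^q(\mathbb P;\mathcal M)$. For real $z$, the field $m_z$ has the law of $m\circ\chi_z$.*

*Proof.* If $\|Dz\|_\infty\le1/5$, then $\zeta=\chi_z(X)-\chi_z(Y)$ satisfies $\operatorname{Re}\zeta\cdot\zeta\ge|X-Y|^2/2$. Fix $\gamma\in(\alpha',\nu_*)$. The integral formula gives

$$
|k_z|+|X-Y|\,|\nabla_Xk_z|\le Ck\big(\tfrac{X-Y}2\big)\le C|X-Y|^{\gamma-d/2}e^{-|X-Y|/4}.
$$

Use the bound on $k_z$ where $|X-Y|<2|X-X'|$, and the gradient bound elsewhere. This yields $\|k_z(X,\cdot)\|_{L^2}\le C$ and $\|k_z(X,\cdot)-k_z(X',\cdot)\|_{L^2}\le C|X-X'|^\gamma$. By Kolmogorov's theorem, $m_z$ is uniformly bounded in $L^q(\mathbb P;C^{\alpha'}(\overline{\mathcal D}))$.

Each $k_z(X,\cdot)\in L^2$ is holomorphic in $z$. Hence so are the separating quantities $\mathbb E[Ym_z(X)]$, with $Y$ bounded, and $z\mapsto m_z$ is holomorphic. For real $z$, the substitution $y=\chi_z(Y)$ identifies the covariance. ∎

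### A.2 Analyticity of Averages

**Definition A.2.** Let $\mathcal Z$ be $\mathcal Z^1$ or $\mathcal Z^{1,\alpha}$. A map $\Phi(z,\mu)$ into a complex Banach space is *tame on* $\mathcal Z$ if, for some $\varepsilon>0$, it is holomorphic on $\{\|z\|_{\mathcal Z}<\varepsilon,\ \|\operatorname{Im}\mu\|<\varepsilon\}$ and bounded there by $Ce^{C\|\mu\|}$.

By Cauchy's estimates, derivatives of tame maps are tame for every smaller $\varepsilon$. We cannot substitute a complex $m_z$ into $\Phi$, because $\operatorname{Im}m_z$ is unbounded.

For the CVaR we need to split off a constant mode. Choose $e\in H$ with $\iota e=1$. For $0\le\delta\le1/(4|e|_H^2)$, put $m^\delta=\iota(I-\delta\,e\otimes e)^{1/2}\xi$. On $\mathcal D$, the field $m$ has the law of $m^\delta+Z$, where $Z\sim\mathcal N(0,\delta)$ is independent of $m^\delta$.

For a bounded bilinear map $B$ on $\mathcal M$, let $T_z(B)=\mathbb E\,B[m_z,m_z]$. By Lemma A.1, $z\mapsto T_z$ is holomorphic in operator norm near $0$ in $\mathcal Z^1$.

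**Proposition A.3.** *Let $\Phi$ be tame on $\mathcal Z$. Then $\bar\Phi(z)=\mathbb E\,\Phi(z,m^\delta\circ\chi_z)$ is $C^\infty$ near $0$ in $\mathcal Z$, and*

$$
D\bar\Phi(z)[v]=\mathbb E\Big[D_z\Phi[v]+\tfrac12\big(DT_z[v]\big)(D_\mu^2\Phi)\Big](z,m^\delta\circ\chi_z).\tag{A.1}
$$

*For each $j\ge0$, the map $z\mapsto D^j\bar\Phi(z)$ is analytic from a neighborhood of $0$ in $\mathcal Z^\ell$ into the bounded $j$-linear maps on $\mathcal Z$. The same holds jointly in any additional parameter on which $\Phi$ depends holomorphically with uniform bounds.*

*Proof.* An additional parameter is carried unchanged through all four steps.

*Step 1: differentiation.* Let $X_0,X_1$ be independent centered Gaussian elements of $\mathcal M$, and let $X_t=\sqrt t\,X_1+\sqrt{1-t}\,X_0$. Gaussian integration by parts gives the interpolation formula

$$
\mathbb E\Phi(z,X_1)-\mathbb E\Phi(z,X_0)=\tfrac12\big(\mathbb E B[X_1,X_1]-\mathbb E B[X_0,X_0]\big),\qquad B=\int_0^1\mathbb E D^2_\mu\Phi(z,X_t)\,dt .
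$$

Take $X_0=m^\delta\circ\chi_z$ and $X_1=\tilde m^\delta\circ\chi_{z+v}$, with $\tilde m^\delta$ an independent copy. The terms $\delta B[1,1]$ cancel, so the right side equals $\frac12(T_{z+v}-T_z)(B)$.

Smooth functions are dense in $\mathcal M$, so $X_1\to\tilde m^\delta\circ\chi_z$ in $\mathcal M$ as $v\to0$. The limit of $X_t$ has the law of $X_0$. Dominated convergence therefore gives $B\to\mathbb E D_\mu^2\Phi(z,X_0)$. Adding $\mathbb E[\Phi(z+v,X_1)-\Phi(z,X_1)]$ proves Fréchet differentiability and (A.1).

The integrand of (A.1) is again tame, with values in the linear maps on $\mathcal Z$. By induction, $\bar\Phi$ is $C^\infty$ and each derivative is the average of a tame map. It remains only to prove analyticity for $j=0$.

*Step 2: the deformed covariance.* For real $z\in\mathcal Z^\ell$ define

$$
\langle\Pi_zv,v'\rangle_H=\langle v\circ\chi_z^{-1},v'\circ\chi_z^{-1}\rangle_H .
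$$

We claim that $\Pi_z$ extends holomorphically in operator norm near $z=0$. Write $s=\lfloor s\rfloor+r$. The inner product of $H$ is a linear combination of $H^r$ inner products of derivatives of order at most $\lfloor s\rfloor$, and

$$
\langle v,v'\rangle_{H^r}=\int vv'+\iint(v(x)-v(y))(v'(x)-v'(y))\,k^{(r)}(x-y)\,dx\,dy .
$$

Here $k^{(r)}(\zeta)=c_r\int_0^\infty e^{-t}t^{-1-r-d/2}e^{-\zeta\cdot\zeta/4t}dt$, with $c_0=0$.

Substitute $x=\chi_z(X)$ and $y=\chi_z(Y)$. The derivatives become differential operators whose coefficients are polynomials in $F_z^{-1}$ and in the derivatives of $z$ up to order $\lfloor s\rfloor$. These coefficients are holomorphic with values in $C^1_b$, and so act holomorphically on $H^r$. The new kernel $k^{(r)}(\chi_z(X)-\chi_z(Y))J_z(X)J_z(Y)$ is holomorphic in $z$ and bounded by $C|X-Y|^{-d-2r}$. This proves the claim.

Since $\Pi_0=I$, the functional calculus defines a holomorphic family

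$$
S_z=\big(\Pi_z^{-1}-\delta\,e\otimes e-\tfrac12I\big)^{1/2}
$$

near $0$. For real $z$ we have $\Pi_z^{-1}=C_zC_z^*$, where $C_zv=v\circ\chi_z$. Comparing covariances gives

$$
m^\delta\circ\chi_z\ \overset{\text{law}}=\ \iota\xi'/\sqrt2+\iota S_z\xi,\tag{A.2}
$$

with $\xi'$ an independent copy of $\xi$.

*Step 3: partial averaging removes the restriction on $\operatorname{Im}\mu$.* Let $\mu\in\mathcal M$ be complex and arbitrary. Choose a complex $\eta\in H$ with $\|\operatorname{Im}(\mu-\iota\eta)\|<\varepsilon$, which is possible by density. Set

$$
\Phi^\sharp(z,\mu)=\mathbb E\Big[\Phi\big(z,\iota\xi'/\sqrt2+\mu-\iota\eta\big)\exp\big(\sqrt2\langle\eta,\xi'\rangle-\langle\eta,\eta\rangle_H\big)\Big].
$$

The right side is holomorphic on the convex set of admissible $\eta$. By the Cameron–Martin formula, it is invariant under real translations of $\eta$. It is therefore independent of $\eta$.

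Consequently $\Phi^\sharp$ is holomorphic for small $z$ and all $\mu$. For real $\mu$ it equals $\mathbb E\Phi(z,\iota\xi'/\sqrt2+\mu)$. Taking $\eta$ purely imaginary gives

$$
\|\Phi^\sharp(z,\mu)\|\le C\exp\big(C\|\operatorname{Re}\mu\|+I(\operatorname{Im}\mu)^2\big),\qquad I(y)=\inf\{|\eta|_H:\ \eta\text{ real},\ \|y-\iota\eta\|<\varepsilon\}.\tag{A.3}
$$

*Step 4: isoperimetry.* Let $\theta>0$ be small. For complex $z$ near $0$, the operator $R=\operatorname{Im}S_z$ has norm at most $\theta$. By Markov's inequality, the event $\{\|\iota R\xi\|<\varepsilon\}$ has probability at least $1/2$.

Enlarge this event by the ball of radius $t$ in $H$. On the enlargement, $I(\iota R\xi)\le\theta t$. Borell's isoperimetric inequality [18] states that the enlargement has probability at least $1-e^{-t^2/2}$. Hence $\mathbb E\exp(2I(\iota R\xi)^2)\le C$.

By (A.3) and the Cauchy–Schwarz inequality, $\mathbb E\|\Phi^\sharp(z,\iota S_z\xi)\|$ is bounded near $z=0$. On each complex line, the power series of $\iota S_z\xi$ converges locally uniformly almost surely. The theorems of Fubini and Morera then show that $\mathbb E\Phi^\sharp(z,\iota S_z\xi)$ is holomorphic on lines, and hence holomorphic. By (A.2), it equals $\bar\Phi(z)$ for real $z$. ∎

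## B The Pulled-Back Problem

### B.1 Tameness

At a regular point we use the following chart. We take $x_0=0$ and $K=\{|x'|\le R,\ |x_d|\le R\}$, with $4K\subset\mathcal D$. In $4K$ we have $\Omega=\{x_d<h(x')\}$, where $h(0)=0$ and $|\nabla h|\le1/10$. After decreasing $\alpha$ and $\alpha'$, we may assume $h\in C^{1,\alpha'}$. Let $\Gamma=\partial\Omega\cap K$.

**Lemma B.1.**

1. *For any $\Omega$ and $K$, the maps $U,P,\hat Q$ are tame on $\mathcal Z^1$. If $\varphi$ is bounded, so is $\hat Q$.*
2. *In the chart above, $\hat g$ is tame on $\mathcal Z^{1,\alpha}$ with values in $C^\alpha(\Gamma)$.*
3. *Under (R3), let $\varsigma$ be the sign of $fj_1$. Then $Y=\log(\varsigma\hat Q)$ is tame on $\mathcal Z^1$, with $|Y|\le C(1+\|\mu\|)$ and $|\operatorname{Im}Y|\le1$.*

*Proof.* The coefficient matrix is $e^{\operatorname{Re}\varphi(\mu)}(I+O(\varepsilon))$, and $\|\varphi(\mu)\|\le C(1+\|\mu\|)$. The right-hand sides are holomorphic in $z$. Part 1 follows from the Lax–Milgram lemma.

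For part 2, let $K'\Subset K''\Subset4K$ be cylinders. If $v\in H^1_0(\Omega)$ solves $-\operatorname{div}(e^{\varphi(\mu)}A_z\nabla v)=f_0+\operatorname{div}f_1$ in $\Omega\cap K''$, then

$$
\|v\|_{C^{1,\alpha}(\Omega\cap K')}\le Ce^{C\|\mu\|}\big(\|v\|_{H^1}+\|f_0\|_{L^\infty(\Omega\cap K'')}+\|f_1\|_{C^\alpha(\Omega\cap K'')}\big).\tag{B.1}
$$

To see this, take a ball of radius $c(1+\|\mu\|)^{-1/\alpha}$. Divide the equation by the value of $e^{\operatorname{Re}\varphi(\mu)}$ at its center, and rescale to unit size. The real and imaginary parts form a strongly elliptic system whose ellipticity, Hölder and boundary constants do not depend on $\mu$. The local Schauder estimates [20, Chapter 5] and a covering give (B.1).

Apply (B.1) to $U$, and then to $P$ on a smaller cylinder. The holomorphy criterion of Appendix A completes part 2.

For part 3, let $\|\cdot\|_*$ be the dual of the energy norm with coefficient $e^{\sigma\operatorname{Re}\mu}$. Taking absolute values does not increase energy, so $\|\psi\|_*\le\|\psi\|_\infty\|1\|_*$. The complex bilinear form differs from the real one by $O(\varepsilon)$ in the energy norm, and the data differ by $O(\varepsilon)$ uniformly. Hence

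$$
|\hat Q(z,\mu)-\hat Q(0,\operatorname{Re}\mu)|\le C\varepsilon\|1\|_*^2 .
$$

The maximum principle gives $c\|1\|_*^2\le\varsigma\hat Q(0,\operatorname{Re}\mu)\le C\|1\|_*^2$. Finally, $|\log\|1\|_*|\le C(1+\|\mu\|)$. The claim follows for small $\varepsilon$. ∎

### B.2 Proof of Theorem 3.1

Lemma A.1 provides $m_z$. At real arguments, each derivative of $U$ is bounded by $Ce^{C\|\mu\|}$. Taylor's formula, Hölder's inequality and Fernique's theorem then give smoothness of $U(z,m_z)$ in every $L^q$.

Under (R1) and (R2), part 2 follows from (3) and Proposition A.3 with $\delta=0$, applied to $\hat Q$ and $e^{\beta\hat Q}$.

Under (R3), adding a constant $Z$ to $\mu$ multiplies both $\hat Q$ and $\hat g$ by $e^{-\sigma Z}$. Fix $\delta>0$ and let $\phi$ be the density of $\mathcal N(0,\sigma^2\delta)$. Integrating out $Z$ gives

$$
\mathbb E\big(Q(\chi_z\Omega,m)-\varsigma e^r\big)^+=e^r\,\mathbb E\int(\varsigma e^y-\varsigma)^+\,\phi\big(y+r-Y(z,m^\delta\circ\chi_z)\big)\,dy .
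$$

The density $\phi$ is entire. By Lemma B.1(3), the inner integral is tame, with $r$ as an additional parameter. Thus $t+\mathbb E(Q-t)^+/(1-\beta)$ has the asserted regularity jointly in $(z,t)$ for $\varsigma t>0$. Its second $t$-derivative is positive there, because $\log(\varsigma Q)$ has a positive density. Its minimizer lies in this half-line, and the implicit function theorem finishes the proof. ∎

### B.3 Proof of the Optimality Conditions

Let $z$ be smooth and supported in the chart. For smooth $\mu$, Hadamard's formula reads

$$
\frac d{dt}Q(\chi_{tz}\Omega,\mu)=\int_\Gamma\hat g(tz,\mu\circ\chi_{tz})\;z\cdot J_{tz}F_{tz}^{-T}n\,dS .\tag{B.2}
$$

We recall why it holds on a $C^{1,\alpha}$ boundary. Differentiating the pulled-back problem gives $\int_\Omega(S:Dz+S_0\cdot z)$, with $S_0$ bounded near $K$ and

$$
S=(j_1u+j_2u^2+fp-a\nabla u\cdot\nabla p)I+a(\nabla u\otimes\nabla p+\nabla p\otimes\nabla u).
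$$

Interior deformations do not change $Q$, so $\operatorname{div}S=S_0$. The tensor $S$ is continuous up to $\Gamma$, where $Sn=g_\Omega n$. The divergence theorem gives (B.2).

After integration in $t$, both sides of (B.2) are continuous in $\mu\in\mathcal M$. The formula therefore holds for all real $\mu$, with derivative bounded by $Ce^{C\|\mu\|}$. Hence $t\mapsto Q(\chi_{tz}\Omega,m)$ is differentiable in $L^1(\mathbb P)$.

The chain rule now gives (4). For the CVaR we use that it is convex and Lipschitz on $L^1$, with the single subgradient $w(Q)$ when $Q$ has no atoms [21].

At an SAA minimizer, let $\dot Q_i[z]$ and $\dot{\mathcal P}[z]$ be the derivatives of the sampled outputs and of the penalty. For every $z$,

$$
\max_{w\in\partial\rho}\sum_iw_i\dot Q_i[z]+\dot{\mathcal P}[z]\ge0 .
$$

The set $\partial\rho\subset\mathbb R^N$ is compact and convex, and its elements have sum one. The minimax theorem gives a single $w$ that works for all $z$. Replacing $z$ by $-z$ gives (5). ∎

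## C Analyticity of Stationary Boundaries

Work in the chart of Appendix B, and keep the function $w$ fixed at the stationary shape. Define

$$
G(z)=\mathbb E\big[w(Q(\chi_z\Omega,m))\;g_{\chi_z\Omega}(m)\circ\chi_z\big]\in C^\alpha(\Gamma).
$$

Then $G(z)=\mathbb E[(\zeta\hat g)(z,m^\delta\circ\chi_z)]$ for a scalar $\zeta$ that is tame on $\mathcal Z^1$. Under (R1) and (R2), take $\delta=0$ and $\zeta=w(\hat Q)$. Under (R3), integrate out $Z$ as in Appendix B.2 and take

$$
\zeta=\int w(\varsigma e^y)\,e^{y-Y}\phi(y-Y)\,dy .
$$

Thus Proposition A.3 applies to $G$ on $\mathcal Z^{1,\alpha}$.

If a small $z$ vanishes on $\partial\Omega$, then $\chi_z\Omega=\Omega$ and $G(z)=G(0)$. Hence $DG(0)[z]$ depends only on $z|_{\partial\Omega}$.

Let $E^k_r$ be the space of $C^{k,\alpha}$ functions on $\mathbb R^{d-1}$ supported in $\{|y|\le r\}$. Fix $\omega\in C_c^\infty(-R,R)$ with $\omega=1$ on $[-R/2,R/2]$. For $v\in(E_r^k)^d$, put $z_v(x)=\omega(x_d)v(x')$.

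### C.1 Ellipticity

**Lemma C.1.** *If $G(0)$ is a nonzero constant, then for some $r_0>0$,*

$$
\|b\|_{1,\alpha}\le C\|DG(0)[z_{be_d}]\|_{0,\alpha}\qquad\text{for all }b\in E^1_{r_0}.
$$

*Proof.* We first show that, for every $\theta>0$ and every $z\in\mathcal Z^{1,\alpha}$ with $\Delta z$ bounded in $\Omega$,

$$
\big\|DG(0)[z]+2G(0)\,n\cdot Dz\,n\big\|_{0,\alpha}\le\theta\|z\|_{1,\alpha}+C_\theta\big(\|z\|_{C^1}+\|\Delta z\|_{L^\infty(\Omega)}\big).\tag{C.1}
$$

Apply (A.1) to $\zeta\hat g$. Both $\zeta$ and $T_z$ are holomorphic in $z\in\mathcal Z^1$, so the terms containing $D_z\zeta$ and $DT_0$ are $O(\|z\|_{C^1})$ in $C^\alpha(\Gamma)$. The remaining term is $\mathbb E[\zeta\,D_z\hat g[z]]$. Since $\nabla u$ and $\nabla p$ are normal on $\Gamma$,

$$
D_z\hat g[z]=a(\nabla\dot U\cdot\nabla p+\nabla u\cdot\nabla\dot P)-2\hat g\;n\cdot Dz\,n ,
$$

where dots denote $z$-derivatives at fixed $\mu$. The last term produces the main term in (C.1).

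With $q=a\nabla u$ and $M=(\operatorname{div}z)I-Dz-Dz^T$, we have

$$
-\operatorname{div}(a\nabla\dot U)=\operatorname{div}(Mq)+\operatorname{div}(fz),\qquad \operatorname{div}M=-\Delta z .
$$

By (B.1) with exponent $\alpha'$, the flux $q$ is $C^{\alpha'}$ on $\Omega\cap2K$. Extend it, and let $q_t$ be its mollification at scale $t\le1$. In $\Omega$,

$$
\operatorname{div}(Mq)=\operatorname{div}\big(M(q-q_t)\big)+M:Dq_t-\Delta z\cdot q_t .
$$

The energy estimate and (B.1) now give

$$
\|\dot U\|_{C^{1,\alpha}(\Omega\cap2K)}\le Ce^{C\|\mu\|_{0,\alpha'}}\Big(t^{\alpha'-\alpha}\|z\|_{1,\alpha}+t^{-1}\big(\|z\|_{C^1}+\|\Delta z\|_{L^\infty(\Omega)}\big)\Big).
$$

The same bound holds for $\dot P$ on $\Omega\cap K$, because its additional source $2j_2\dot U$ has just been bounded. Taking expectations and choosing $t$ small proves (C.1).

Next, choose a bounded $C^{1,\alpha'}$ domain $O\subset\Omega$ that coincides with $\Omega$ in $2K$. For $b\in E^1_r$ with $r\le R/8$, let $v$ be harmonic in $O$, equal to $b(x')$ on $\Gamma$, and zero on the rest of $\partial O$. Extend $v$ across the graph by a reflection that preserves $C^{1,\alpha}$ and $C^{1,\alpha/2}$.

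Let $z=\omega_0ve_d$, where $\omega_0$ is a cutoff supported in $K$ and equal to one on $\frac34K$. Then $z=z_{be_d}$ on $\partial\Omega$. The Dirichlet Schauder estimates give

$$
\|z\|_{1,\alpha}\le C\|b\|_{1,\alpha},\qquad \|z\|_{C^1}+\|\Delta z\|_{L^\infty(\Omega)}\le C\|b\|_{1,\alpha/2}.
$$

On $\Gamma\cap\frac34K$ we have $n\cdot Dz\,n=n_d\,\partial_nv$, with $n_d\ge1/2$. On $\partial O\setminus\frac12K$, the $C^\alpha$ norm of $\partial_nv$ is at most $C\|b\|_\infty$.

The Neumann Schauder estimate [22] states that $\|v\|_{1,\alpha}\le C(\|\partial_nv\|_{C^\alpha(\partial O)}+\|v\|_\infty)$. Combining it with (C.1), for small $\theta$, yields

$$
\|b\|_{1,\alpha}\le C\|DG(0)[z_{be_d}]\|_{0,\alpha}+C\|b\|_{1,\alpha/2},
$$

with $C$ independent of $r$. Since $\|b\|_{1,\alpha/2}\le Cr^{\alpha/2}\|b\|_{1,\alpha}$, the last term is absorbed for small $r$. ∎

### C.2 Regularity of Implicit Functions

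The next lemma does not require surjectivity of the linearization.

**Lemma C.2.** *Let $\Psi(b,\tau)$ be a $C^\infty$ map between Banach spaces near $(0,0)$, with $\tau$ finite dimensional and $D_b\Psi(0,0)$ bounded below. Let $\tau\mapsto b_\tau$ be continuous, with $b_0=0$ and $\Psi(b_\tau,\tau)=0$. Then $b_\tau$ is $C^\infty$ near $0$. If $\Psi$ is analytic, so is $b_\tau$.*

*Proof.* Near the origin, $\|\Psi(b,\tau)-\Psi(b',\tau)\|\ge c\|b-b'\|$, so $b_\tau$ is Lipschitz. Put $L_\tau=D_b\Psi(b_\tau,\tau)$. By Taylor's formula, the images under $L_\tau$ of the difference quotients of $b$ converge. Since $L_\tau$ is bounded below, the quotients themselves converge, and $L_\tau\partial_ib_\tau=-\partial_{\tau_i}\Psi(b_\tau,\tau)$.

Suppose $L_\tau x_\tau=y_\tau$, with $L$ and $y$ of class $C^j$. The identity

$$
L_\tau(x_{\tau'}-x_\tau)=y_{\tau'}-y_\tau-(L_{\tau'}-L_\tau)x_{\tau'}
$$

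gives continuity of $x$ and, if $j\ge1$, the equation $L\,\partial_ix=\partial_iy-(\partial_iL)x$. By induction, $x\in C^j$. Applied to $x=\partial_ib$, this shows that $b\in C^j$ implies $b\in C^{j+1}$.

Now let $\Psi$ be analytic. Its Taylor terms of order $i$ have multilinear norms at most $C\varrho^{-i}$, uniformly near the origin. Expand $\Psi(b_{\tau+te},\tau+te)=0$ in $t$, for a unit vector $e$. The coefficient of $t^j$ expresses $L_\tau$, applied to the $j$th Taylor coefficient of $b$, through the earlier coefficients. Their norms are therefore majorized by the coefficients of the solution of

$$
x=C\Big(t+\sum_{i\ge2}\varrho^{-i}(x+t)^i\Big),\qquad x(0)=0 .
$$

This scalar solution is analytic. The resulting geometric bounds are uniform in $\tau$ and $e$, so $b$ is analytic. ∎

### C.3 Proof of Theorem 3.2

Let $k=1$ if $\lambda_1=0$, and $k=2$ otherwise. In the second case, (4) is a prescribed mean curvature equation with $C^{\alpha'}$ right side, so $h\in C^{2,\alpha'}$ after shrinking the chart. In both cases $h\in C^{k,\alpha'}$.

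Put $\theta_0(y)=(y,h(y))$. For small $v\in(E^k_{r_0})^d$ define

$$
\mathcal G(v)=G(z_v)\circ\theta_0+\lambda_0+\lambda_1\kappa(\theta_0+v)\in C^\alpha(\{|y|\le R\}),
$$

where $\kappa(\theta)$ is the curvature of the surface parametrized by $\theta$. This map has three properties.

**(i)** It is $C^\infty$. Each $D^j\mathcal G$ is analytic near $0$ in $(E^{k+\ell}_{r_0})^d$, with values in the $j$-linear maps on $(E^k_{r_0})^d$. This follows from Proposition A.3, since $\kappa(\theta)$ is an analytic expression in $D\theta$ and $D^2\theta$.

**(ii)** If $\theta_0+v=\theta_0\circ\psi$ for a diffeomorphism $\psi$, then $\mathcal G(v)=0$. Indeed, $\chi_{z_v}\Omega=\Omega$, so $\mathcal G(v)=\mathcal G(0)\circ\psi$, which vanishes by (4).

**(iii)** For small $r_0$, we have $\|b\|_{k,\alpha}\le C\|D\mathcal G(0)[be_d]\|_{0,\alpha}$ on $E_{r_0}^k$. If $\lambda_1=0$, this is Lemma C.1, because $G(0)=-\lambda_0\neq0$. Otherwise the linearization is an elliptic operator of order two, up to terms bounded by $C\|b\|_{1,\alpha}\le Cr_0\|b\|_{2,\alpha}$. The interior Schauder estimate then applies.

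*Smoothness.* Let $r=r_0/2$, and choose a smooth $\eta$ supported in $\{|y|<r\}$ with $\eta(0)=1$. For small $\tau\in\mathbb R^{d-1}$, put

$$
b_\tau(y)=h(y+\tau\eta(y))-h(y).
$$

Since $\alpha<\alpha'$, the map $\tau\mapsto b_\tau\in E^k_r$ is continuous. By (ii), $\mathcal G((\tau\eta,b_\tau))=0$. By (i), (iii) and Lemma C.2, $b_\tau$ is $C^\infty$ in $\tau$. As $b_\tau(0)=h(\tau)$, the function $h$ is $C^\infty$ near $0$. Shrink the chart so that $h$ is smooth throughout, and choose $r_0$, $r$ and $\eta$ again.

*Analyticity.* Property (i) gives analyticity only in a stronger norm than the one in (iii). We close this gap by differentiating the equation tangentially.

Choose a smooth $\tilde\eta$ supported in $\{|y|<r_0\}$ and equal to one near $\{|y|\le r\}$. For smooth $v$ supported in $\{|y|\le r\}$ and small $t\in\mathbb R^{d-1}$, put

$$
v^t=(\theta_0+v)\circ(\mathrm{id}+t\tilde\eta)-\theta_0 .
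$$

For a multi-index $\mathbf i\neq0$, we have $\partial_t^{\mathbf i}v^t|_{t=0}=v_{\mathbf i}:=\tilde\eta^{|\mathbf i|}\partial^{\mathbf i}\theta_0+\partial^{\mathbf i}v$. The chain rule expresses $\partial_t^{\mathbf i}\mathcal G(v^t)|_{t=0}$ as

$$
\mathcal G_{\mathbf i}(v)=D\mathcal G(v)[v_{\mathbf i}]+\sum_{j\ge2}\ \sum_{\mathbf i_1+\dots+\mathbf i_j=\mathbf i}c_{\mathbf i_1,\dots,\mathbf i_j}\,D^j\mathcal G(v)[v_{\mathbf i_1},\dots,v_{\mathbf i_j}],
$$

where all $\mathbf i_l$ are nonzero. Let $\mathcal G_0=\mathcal G$. By (i), this formula defines an analytic map

$$
\Psi(b,\tau)=\big(\mathcal G_{\mathbf i}((\tau\eta,b))\big)_{|\mathbf i|\le\ell}
$$

near the origin of $E_r^{k+\ell}\times\mathbb R^{d-1}$.

For $v=(\tau\eta,b_\tau)$, every $\theta_0+v^t$ is a reparametrization of $\theta_0$. Hence $\Psi(b_\tau,\tau)=0$ by (ii). For $\mathbf i\ne0$,

$$
\big\|D\mathcal G_{\mathbf i}(0)[be_d]-D\mathcal G(0)[\partial^{\mathbf i}b\,e_d]\big\|_{0,\alpha}\le C\|b\|_{k+|\mathbf i|-1,\alpha}.
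$$

Property (iii) and induction on $|\mathbf i|$ show that $D_b\Psi(0,0)$ is bounded below on $E_r^{k+\ell}$. Since $h$ is smooth, $b_\tau$ is continuous in this space. By Lemma C.2 it is analytic in $\tau$, and so is $h(\tau)=b_\tau(0)$. ∎

## D Proof of Theorem 3.3

*Existence.* For measurable $E\subset D$, let

$$
\tilde Q(E)=\min\Big\{\int (a|\nabla v|^2-2fv):\ v\in H^1(\mathbb R^d),\ v=0\text{ a.e. off }E\Big\}.
$$

This functional decreases under inclusion and is lower semicontinuous under $L^1$ convergence of sets. It lies between $Q(D,m)$ and $0$, and $\tilde Q\le Q$ on open sets. On random variables in this range, $\rho$ is monotone and $L^1$-Lipschitz. Compactness for sets of bounded perimeter therefore gives a minimizer $\Omega$ of $\rho(\tilde Q)+\lambda_1\operatorname{Per}$.

For $E\supset\Omega$, monotonicity and the convexity of $D$ give

$$
\operatorname{Per}(\Omega)\le\operatorname{Per}(E\cap D)\le\operatorname{Per}(E).
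$$

For sets with this property, De Philippis and Velichkov [11, Sections 4 and 5] prove the following, after replacing $\Omega$ by its set of points of density one.

- The set $\Omega$ is open, and $|B_r(x_0)\setminus\Omega|\ge cr^d$ for $x_0\in\partial\Omega$.
- Every $H^1$ function that vanishes almost everywhere off $\Omega$ belongs to $H^1_0(\Omega)$.
- The distance $\mathsf d=\operatorname{dist}(\cdot,\Omega^c)$ is superharmonic in $\Omega$.

In particular $\tilde Q(\Omega)=Q(\Omega,m)$. So $\Omega$ minimizes $\mathcal J$ among open sets, and every open minimizer is also a relaxed minimizer.

*Energy decay.* Fix a realization, a point $x_0\in\partial\Omega$ and $r\le1$. All balls are centered at $x_0$. Let $\mathcal E(r)=\int_{B_r}|\nabla u|^2$, and let $v$ be the harmonic replacement of $u$ in $\Omega\cap B_r$. Extended by zero, $v$ is nonnegative and subharmonic in $B_r$. The mean value inequality, the exterior density bound and Poincaré's inequality give

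$$
S^2:=\sup_{B_{r/2}}v^2\le Cr^{2-d}\mathcal E(r).
$$

The function $4Sr^{-2}\big(|x-x_0|^2+d\,(r\mathsf d-\mathsf d^2)\big)$ is superharmonic in $\Omega\cap B_{r/2}$ and dominates $v$ on the boundary of this set. Hence $v\le CS|x-x_0|/r$ there. Caccioppoli's inequality yields $\int_{B_t}|\nabla v|^2\le C(t/r)^d\mathcal E(r)$ for $t\le r$.

Testing the two equations with $u-v$ gives

$$
\int|\nabla(u-v)|^2=\int\Big(1-\frac a{a(x_0)}\Big)\nabla u\cdot\nabla(u-v)+\int\frac{f\,(u-v)}{a(x_0)} .
$$

With $\Lambda=Ce^{C\|m\|}$, we obtain

$$
\mathcal E(t)\le C\big((t/r)^d+\Lambda r^{2\alpha}\big)\mathcal E(r)+\Lambda r^{d+2}.
$$

For a fixed small $\theta$ and all $r\le(\theta^d/\Lambda)^{1/(2\alpha)}$, this gives $\mathcal E(\theta r)\le\frac12\theta^{d-1/2}\mathcal E(r)+\Lambda r^{d+2}$. Iteration and the global energy bound show that

$$
\mathcal E(r)\le Ce^{C\|m\|}r^{d-1/2}.
$$

*Almost minimality.* Let $E\subset D$ with $E\triangle\Omega\subset B_r$. Take a cutoff $\eta$ that equals one on $B_r$ and vanishes off $B_{2r}$. Using $(1-\eta)u$ as a competitor,

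$$
\tilde Q(E)-\tilde Q(\Omega)\le\int a|\nabla(\eta u)|^2\le Ce^{C\|m\|}r^{d-1/2}.
$$

The random constant is integrable. Monotonicity and Lipschitz continuity of $\rho$ therefore give

$$
\operatorname{Per}(\Omega)\le\operatorname{Per}(E)+Cr^{d-1/2}.\tag{D.1}
$$

Balls that meet $\partial\Omega$ can be recentered, and the inequality is trivial for other balls.

Tamanini's theorem [12] states that, under (D.1), $\partial\Omega\cap D$ is $C^{1,1/4}$ outside a relatively closed set of dimension at most $d-8$, which is empty for $d\le7$. The argument so far also applies to the empirical objective. For the true objective, $\Omega$ is stationary near every regular point in $D$, and Theorem 3.2 gives analyticity.

Finally, $\mathcal J(D)<0$ for small $\lambda_1$, so $\Omega\ne\emptyset$. If $D$ is a cube, cutting off a corner of size $r$ lowers its perimeter by $cr^{d-1}$. By (D.1), $\Omega\neq D$, and the free boundary is nonempty. ∎

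## E Proof of Theorem 3.4

We show that smoothness of the sampled shape gradient would make infinitely many local Gaussian averages abnormally small. We then exclude this at all points and orientations at once.

Let $\mathcal H$ be the space of real functions on $\{x_d\ge0\}$ of the form

$$
\psi(x)=\int\hat\psi(k)\,e^{ik\cdot x'-|k|x_d}\,dk,\qquad\hat\psi\in C_c^\infty(\mathbb R^{d-1}\setminus\{0\}).
$$

These functions are harmonic and decay rapidly. They and their derivatives annihilate polynomials on every horizontal hyperplane. Write $\int_0$ and $\int_+$ for integrals over $\{x_d=0\}$ and $\{x_d>0\}$, and define

$$
L_\psi(v)=\int_0v\,\psi+2\int_+v\,\partial_d\psi,\qquad X_\psi(r,\pi)=L_\psi\Big(\sum_ic_i\,m_i(x_0+r\mathsf R\,\cdot)\Big).
$$

Here $\pi=(x_0,\mathsf R,c)$ ranges over $\overline{\mathcal D}\times O(d)\times S^{N-1}$.

### E.1 A Uniform Lower Bound

**Lemma E.1.** *Almost surely, there are no $\pi$ and $\vartheta>\nu$ such that $X_\psi(r,\pi)=O(r^\vartheta)$ as $r\to0$ for all $\psi\in\mathcal H$.*

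*Proof.* For fixed $\pi$, the field $\sum_ic_im_i(x_0+\mathsf R\,\cdot)$ has the law of $m$. For $r\le1$,

$$
\operatorname{Var}X_\psi(r,\pi)=\frac{r^{2\nu}}{(2\pi)^d}\int\frac{|\hat L_\psi(\xi)|^2}{(r^2+|\xi|^2)^s}\,d\xi\ \ge\ r^{2\nu}\operatorname{Var}L_\psi(m).
$$

The last variance is positive for $\psi\ne0$, because $L_\psi$ is a nonzero finite measure. Fix a rational $\vartheta'\in(\nu,2)$ and linearly independent $\psi_1,\dots,\psi_J$. Bounding the joint Gaussian density gives

$$
\mathbb P\Big(\max_j|X_{\psi_j}(r,\pi)|\le2r^{\vartheta'}\Big)\le C_J\,r^{(\vartheta'-\nu)J}.
$$

Almost surely, the local $C^\alpha$ norms of the $m_i$ grow at most polynomially. Hence $X_{\psi_j}(r,\cdot)$ is $\alpha$-Hölder, uniformly in $r\le1$. Take a net of mesh $r^{2/\alpha}$ in the parameter set. It has $O(r^{-C_0})$ points, with $C_0$ independent of $J$.

Choose $J$ with $(\vartheta'-\nu)J>C_0$. A union bound and the Borel–Cantelli lemma show that, almost surely, $\inf_\pi\max_j|X_{\psi_j}(r,\pi)|>r^{\vartheta'}$ for all small dyadic $r$. Intersect these events over $\vartheta'$. ∎

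### E.2 Local Expansion of the Shape Gradient

We may assume $\nu<\gamma<1$ if $\nu<1$, and $\nu<\gamma<2$ otherwise.

**Lemma E.2.** *Almost surely, the following holds for all $\Omega$, $x_0$, $\gamma$ and weights. If $x_0$ is regular, $\partial\Omega$ is $C^{1+\gamma}$ near $x_0$, and $(w_i\,g_\Omega(m_i)(x_0))_i\ne0$, then $\sum_iw_i\,g_\Omega(m_i)$ is not $C^\gamma$ near $x_0$.*

*Proof.* Take $\alpha$ so close to $\nu_*$ that

$$
\vartheta:=\min\{\gamma,\ (1+\min(\gamma,1))\alpha\}>\nu .
$$

Choose coordinates, by a rigid motion with orthogonal part $\mathsf R$, in which $x_0=0$ and $\Omega=\{x_d>h(x')\}$ locally, with $h(0)=0$ and $\nabla h(0)=0$. Flatten the boundary by $\Theta(x)=(x',x_d+h(x'))$.

Consider one sample, written in these coordinates, and put $\eta=\sigma(m-m(0))$. By the Schauder estimates,

$$
u\circ\Theta=bx_d+\tilde u,\qquad p\circ\Theta=b'x_d+\tilde p,
$$

where $\tilde u,\tilde p$ vanish on $\{x_d=0\}$ and have gradients $O(|x|^\alpha)$. Also $a\circ\Theta=a(0)(1+\eta)+O(|x|^\vartheta)$. The flattened flux of $u$ is therefore

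$$
q=a(0)(b\eta\,e_d+\nabla\tilde u)+\text{polynomial}+O(|x|^\vartheta),\qquad \operatorname{div}q=\text{constant}+O(|x|).
$$

Let $\psi_r$ be $r^{1-d}\psi(x/r)$ times a fixed cutoff equal to one near $0$. The cutoff causes errors smaller than every power of $r$. The divergence theorem gives $\int_0q_d\psi_r+\int_+q\cdot\nabla\psi_r=O(r^2)$.

The polynomials drop out. So does $\int_+\nabla\tilde u\cdot\nabla\psi_r$, since $\psi$ is harmonic and $\tilde u$ has zero trace. Hence

$$
\int_0\partial_d\tilde u\,\psi_r=-b\Big(\int_0\eta\,\psi_r+\int_+\eta\,\partial_d\psi_r\Big)+O(r^\vartheta).
$$

The same holds for $\tilde p$ with $b'$ in place of $b$. On $\{x_d=0\}$,

$$
g_\Omega\circ\Theta=a(0)\big(bb'(1+\eta)+b'\partial_d\tilde u+b\,\partial_d\tilde p\big)+O(|x|^\vartheta).
$$

Combining these identities gives

$$
\int_0(g_\Omega\circ\Theta)\,\psi_r=-\sigma\,g_\Omega(0)\,L_\psi\big(m(r\,\cdot)\big)+O(r^\vartheta).
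$$

Multiply by $w_i$ and sum over the samples. If the weighted sum were $C^\gamma$, the left side would be $O(r^\gamma)$. Then $X_\psi(r,\pi)=O(r^\vartheta)$ for all $\psi$, with $c$ proportional to $(w_ig_\Omega(m_i)(x_0))_i$. This contradicts Lemma E.1. ∎

### E.3 Conclusion of the Proof

In case 1, condition (5) says that $\sum_iw_ig_\Omega(m_i)$ is a nonzero constant on $\Gamma$. Lemma E.2 excludes any $C^{1+\gamma}$ piece.

In case 2, suppose that some open piece of $\Gamma$ is $C^{2+\gamma}$. By (5), the weighted sum is $C^\gamma$ there. Choose $i$ with $w_i\ne0$, and let $u,p$ be the corresponding state and adjoint. Each has one sign, by the maximum principle.

If $\partial_nu$ vanished on an open piece, the zero extension of $|u|$ would be a nonnegative supersolution in a ball and would vanish on an open subset of it. The strong minimum principle would force $u=0$ in that ball, which is impossible because $f$ has no zeros. The same argument applies to $p$. Hence $g_\Omega(m_i)\neq0$ on a dense open subset of the piece, and Lemma E.2 gives a contradiction. ∎
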